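# When a Finite-Memory Variant of Anderson Acceleration Reproduces Full GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walker and Ni [*SIAM J. Numer. Anal.*, 49 (2011), pp. 1715–1735] proved that Anderson acceleration applied to $g(x)=Ax+b$, with $I-A$ nonsingular, reproduces the GMRES iterates, provided that the entire history is kept and GMRES does not stagnate. We examine how far both provisos can be removed, in exact arithmetic and for almost every initial point. Suppose that $A$ is real and $I-A$ is not skew-symmetric. We show that the second proviso is then unnecessary. To relax the first, we change the truncation rule, so that the method keeps its last $m$ iterates and its last $m$ least-squares averages. Let $\nu(A)$ be the least value of $\max\{\deg p,\deg q\}+\operatorname{rank}(A^Tq(A)-p(A))$ over polynomials $p$ and $q\ne0$. If $m\ge\nu(A)+2$, this method reproduces every iterate of full GMRES without being given any information about the structure of $A$. The result covers low-rank perturbations of shifted and scaled symmetric, skew-symmetric, and orthogonal matrices. Conversely, for nonderogatory $A$ of order at least $6m-3$, the equivalence requires $m\ge\nu(A)+1$. Over the complex numbers, $m\ge\nu(A)+1$ is also sufficient. With the usual sliding window, in contrast, the equivalence is lost by step $m+2$ whenever GMRES needs that many steps.

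**Key words.** Anderson acceleration, fixed-point iterations, generalized minimal residual method, truncation, stagnation, short recurrences, Faber–Manteuffel theorem

**AMS subject classifications.** 65F10, 65H10

## 1. Introduction.

Let $g:\mathbb R^n\to\mathbb R^n$, and suppose that a solution of $x=g(x)$ is sought. The method of Anderson [1] works with pairs $(x_i,f_i)$, where $f_i=g(x_i)-x_i$. By a *least-squares average* of a list of pairs we mean a linear combination of them, with coefficients summing to one, whose second component has the least possible norm.

**Algorithm AA. Anderson acceleration.**

> Given $x_0$ and $m\ge1$, put $x_1=g(x_0)$. For $k=1,2,\dots$:
>
> 1. List the pairs $(x_i,f_i)$ with $\max\{0,k-m\}\le i\le k$.
> 2. Let $(\bar x_k,\bar f_k)$ be a least-squares average of the list.
> 3. Put $x_{k+1}=\bar x_k+\bar f_k$.

Suppose that $g(x)=Ax+b$ with $I-A$ nonsingular, and that GMRES [16] is applied to $(I-A)x=b$ from the same $x_0$. The main theorem of Walker and Ni [18, Theorem 2.2] states that

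$$
\bar x_k=x_k^{\rm GMRES}\qquad\text{and}\qquad x_{k+1}=g(x_k^{\rm GMRES}) \tag{1.1}
$$

if no pair has been discarded and the GMRES residual norms are nonzero and strictly decreasing through step $k-1$. The first condition makes the storage grow with $k$. The second concerns the run rather than the data of the problem.

Later work has clarified both conditions. Potra and Engler [15] described the untruncated method for arbitrary nonzero relaxation parameters, including its failure when GMRES stagnates. De Sterck, He, and Krzysik [8] showed that truncation forces powers of $A$ into the residual polynomials. Lerman and Zhang [14] determined when the truncated method beats the contraction factor $\|A\|$. Bucci and Durastante [7] extended (1.1) to sketched least-squares problems, again without truncation or stagnation, and named limited-memory variants as a subject for further study.

We show that (1.1) can survive truncation for a large class of nonsymmetric matrices if the averages are retained along with the iterates.

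**Algorithm AAR. Anderson acceleration with retained averages.**

> Proceed as in Algorithm AA, with step 1 replaced by the following.
>
> If $k<2m$, list the pairs $(x_i,f_i)$ with $0\le i\le k$.
>
> If $k\ge2m$, list the pairs $(x_i,f_i)$ and $(\bar x_{i-1},\bar f_{i-1})$ with $k-m<i\le k$.

Each step uses one evaluation of $g$ and at most $2m$ pairs. For $k<2m$, this is the untruncated method of [18].

The idea of retaining averages is not new. The CROP method of Ziółkowski et al. [20] stores them in place of the old iterates. On linear problems, the search space used above for $k\ge2m$ is that of a degree-one operator coefficient method of Grcar [11]. Short-recurrence forms of Anderson acceleration that lose nothing on symmetric problems are given by Wei, Bao, and Liu [19] and Tang et al. [17].

Our results are expressed through the integer

$$
\nu(A)=\min_{p,\;q\ne0}\Big[\max\{\deg p,\deg q\}+\operatorname{rank}\big(A^Tq(A)-p(A)\big)\Big], \tag{1.2}
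$$

where $p$ and $q$ are polynomials. Faber and Manteuffel [10] proved that, apart from matrices with minimal polynomials of low degree, a short recurrence of the classical kind exists exactly when the adjoint is a low-degree polynomial in the matrix. Jagels and Reichel [12] treated shifted unitary matrices with coupled recurrences. Barth and Manteuffel [2] extended that approach to matrices whose adjoint is a rational function of the matrix up to a low-rank term, which is the structure measured by (1.2); see also [3], [4]. These algorithms are designed around a structure known in advance. We prove that a least-squares average exploits the structure automatically for almost every $x_0$, and that the structure is also necessary. We know of no earlier result of either kind for the class described by (1.2).

Section 2 contains the main theorem and its complex counterpart. Section 3 finds the step at which the usual truncation ends the equivalence. Section 4 comments on implementation, and section 5 summarizes.

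Arithmetic is exact throughout, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. The polynomials of degree at most $k$ are denoted by $\mathcal P_k$. The *grade* of a vector is the dimension of the smallest invariant subspace containing it. A vector is *cyclic* if this subspace is the whole space, and a matrix is *nonderogatory* if it has a cyclic vector.

## 2. Retained averages on linear problems.

We work in the following setting.

*Assumption* 2.1.

- $g(x)=Ax+b$, with $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$.
- $B\equiv I-A$ is nonsingular.
- GMRES, neither truncated nor restarted, is applied to $Bx=b$ from the point $x_0$ used by the acceleration method.

Every pair formed by either algorithm then has the form $(x,b-Bx)$. Hence the least-squares average is unique even when its coefficients are not. Also $x_{k+1}=g(\bar x_k)$ and $f_{k+1}=A\bar f_k$, so the first identity in (1.1) implies the second.

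Let $d$ be the degree of the minimal polynomial of $A$, and put

$$
r=b-Bx_0,\qquad K_j=(r,Ar,\dots,A^{j-1}r),\qquad \mathcal K_j=\operatorname{range}K_j,\qquad \mathcal L_j=B\mathcal K_j,
$$

with $\mathcal K_0=\{0\}$. We write $\mathcal K_j(v)$ when $r$ is replaced by $v$. We call $x_0$, or $r$, *generic* if each of the matrices

$$
K_d,\qquad K_j^TB^TK_k,\qquad K_j^TB^TAK_k,\qquad
\begin{pmatrix}K_j^TB^TK_k\\ K_j^TB^TAK_k\end{pmatrix}
\qquad(1\le j,k\le d) \tag{2.1}
$$

has the largest rank that it attains for $r\in\mathbb R^n$. The entries are polynomials in $r$, so the nongeneric points lie in the zero set of a nonzero polynomial. This set has measure zero and does not depend on $m$.

A generic $r$ has grade $d$, and GMRES then reaches the solution at step $d$. Let $A_0$ be the restriction of $A$ to $\mathcal K_d$, written in an orthonormal basis, and put $\nu_0=\nu(A_0)$. Since $A_0^Tq(A_0)-p(A_0)$ is the compression of $A^Tq(A)-p(A)$ to $\mathcal K_d$, we have $\nu_0\le\nu(A)$. Equality holds if $A$ is nonderogatory, because then $\mathcal K_d=\mathbb R^n$.

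**THEOREM 2.2.** *Suppose that Assumption 2.1 holds, that $I-A$ is not skew-symmetric, and that $x_0$ is generic.*

(i) *The GMRES residual norms decrease strictly through step $d$. Consequently, untruncated Anderson acceleration satisfies (1.1) for $1\le k\le d$.*

(ii) *If $m\ge\nu_0+2$, and in particular if $m\ge\nu(A)+2$, then Algorithm AAR satisfies (1.1) for $1\le k\le d$.*

(iii) *If $m\le\nu_0$ and $d\ge6m-3$, then Algorithm AAR violates (1.1) for some $k\le d$.*

*Remark* 2.3. Polynomials of degree at most one in (1.2) give, for all real $\alpha$ and $\beta$,

$$
\nu(A)\le1+\min\Big\{\operatorname{rank}(A-A^T),\ \operatorname{rank}(A+A^T-2\alpha I),\ \operatorname{rank}\big((A-\alpha I)^T(A-\alpha I)-\beta^2I\big)\Big\}.
$$

Suppose that $A=\alpha I+\beta Q+E$, where $Q$ is symmetric, skew-symmetric, or orthogonal and $E$ has rank $t$. Then (ii) applies with $m=2t+3$, regardless of $n$ and $\|E\|$. For a Jordan block of any order, $\nu(A)\le2$.

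The exception in the theorem is needed. If $I-A$ is skew-symmetric, then $\langle r,Br\rangle=0$ for every $r$. Both Algorithm AAR and the untruncated method then have $\bar x_k=x_0$ for all $k$.

*Proof of Theorem 2.2.* We use Lemmas 2.4–2.6, which are proved independently below.

For $k\le d$, the $k$th GMRES residual is $\varphi_k(A)r$, where $\varphi_k\in\mathcal P_k$, $\varphi_k(1)=1$, and $\varphi_k(A)r\perp\mathcal L_k$. Every $u\in\mathcal P_k$ with $u(A)r\perp\mathcal L_k$ is a multiple of $\varphi_k$. Indeed, write $u-u(1)\varphi_k=(1-z)\psi$. Then $B\psi(A)r\in\mathcal L_k\cap\mathcal L_k^\perp$, and $\deg\psi<d$ forces $\psi=0$. It follows that, for $1\le k\le d$,

$$
\text{the residual norm decreases at step }k\iff\deg\varphi_k=k\iff\det(K_k^TB^TK_k)\ne0, \tag{2.2}
$$

a criterion that goes back to Brown [6].

For $k<d$, Lemma 2.5 with $C=B$ shows that the determinant is not identically zero, so it is nonzero at generic $r$. For $k=d$, the polynomial $\varphi_d$ is a multiple of the minimal polynomial and has degree $d$. Together with [18, Theorem 2.2], this proves (i).

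All residuals lie in $\mathcal K_d$. For starting vectors in this subspace, the ranks in (2.1) are the same for $A$ as for $A_0$, so $r$ is also generic for $A_0$. We may therefore assume that $A=A_0$, that $n=d$, and that $r$ is cyclic. For $1\le j\le d$, define

$$
\mathcal S_j=\{(p(A)+A^Tq(A))B:\ p,q\in\mathcal P_{j-1}\},\qquad
\mathcal E_j=\mathcal S_jr=\mathcal L_j+A^T\mathcal L_j,
$$

$$
J_j=\{\omega\in\{0,\dots,d-1\}:\ \text{no polynomial }u\text{ of degree exactly }\omega\text{ has }u(A)r\perp\mathcal E_j\}.
$$

For $j<d$, we have $\mathcal S_j\subseteq\mathcal S_{j+1}$, $\mathcal S_jA\subseteq\mathcal S_{j+1}$, and $J_j\subseteq J_{j+1}$. The nonzero members of a space of polynomials have as many distinct degrees as the space has dimensions, so $|J_j|=\dim\mathcal E_j$. Moreover, $\omega\notin J_j$ means that $A^\omega r\in\mathcal K_\omega+\mathcal E_j^\perp$. Taking orthogonal complements gives

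$$
\omega\in J_j\iff\text{some }T\in\mathcal S_j\text{ satisfies }Tr\perp\mathcal K_\omega\text{ and }\langle Tr,A^\omega r\rangle=1. \tag{2.3}
$$

Parts (ii) and (iii) will follow from three claims.

*Claim* 1. Let $k\le d$, and suppose that Algorithm AAR satisfies (1.1) at all earlier steps. Then it does so at step $k$ if and only if $k<2m$ or $k-1\notin J_{k-m}$.

*Claim* 2. There is an integer $\sigma$ with $0\le\sigma\le\min\{\nu_0,d/2\}$ such that $|J_j|=\min\{2j,\,j+\sigma,\,d\}$ for $1\le j\le d$.

*Claim* 3. If $j<d$ and $\omega\in J_j$, then each of $\omega-1$ and $\omega-2$ that is nonnegative belongs to $J_{j+1}$.

*Proof of Claim 1.* Each residual in the list is $u(A)r$ for a polynomial $u\in\mathcal P_k$ with $u(1)=1$. The GMRES polynomial is the unique minimizer of $\|u(A)r\|$ among all such polynomials. Thus (1.1) holds exactly when $\varphi_k$ lies in the span of the listed polynomials. Evaluation at $1$ shows that the coefficients then sum to one.

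If $k<2m$, the listed polynomials are $1,z\varphi_0,\dots,z\varphi_{k-1}$. By (i) and (2.2), they span $\mathcal P_k$.

If $k\ge2m$, put $j=k-m$. The span is now $\mathcal R+z\mathcal R$, where $\mathcal R=\operatorname{span}\{\varphi_j,\dots,\varphi_{k-1}\}$. For $j\le i\le k$,

$$
\operatorname{span}\{\varphi_j,\dots,\varphi_i\}=\{u\in\mathcal P_i:\ u(A)r\perp\mathcal L_j\}, \tag{2.4}
$$

because the left side is contained in the right and both have dimension $i+1-j$ by (2.2).

Suppose that $\varphi_k=v+zu$ with $u,v\in\mathcal R$. Then $\deg u=k-1$, and both $u(A)r$ and $Au(A)r$ are orthogonal to $\mathcal L_j$. Thus $u(A)r\perp\mathcal E_j$, and $k-1\notin J_j$.

Conversely, suppose that $\deg u=k-1$ and $u(A)r\perp\mathcal E_j$. By (2.4), $u\in\mathcal R$ and $zu\in\mathcal R+\operatorname{span}\{\varphi_k\}$. The coefficient of $\varphi_k$ is nonzero because $\deg(zu)=k$. Hence $\varphi_k\in\mathcal R+z\mathcal R$.

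*Proof of Claim 2.* Put $s_j=\max_v\dim\mathcal S_jv$ and $s_0=0$. At a cyclic vector $v$, the last matrix in (2.1) with $k=d$ has rank $\dim\mathcal S_jv$. Cyclic vectors are dense and $r$ is generic, so $|J_j|=s_j$.

Choose $v$ such that $v$ and $Bv$ are both generic. For $1\le j<d$, with $\mathcal S_0=\{0\}$,

$$
\mathcal S_jv+\mathcal S_jBv=\mathcal S_{j+1}v,\qquad \mathcal S_jv\cap\mathcal S_jBv\supseteq\mathcal S_{j-1}Bv .
$$

Therefore $s_{j+1}+s_{j-1}\le2s_j$. The increments of $s_j$ are thus nonincreasing. They lie in $\{0,1,2\}$, and their sum is $s_d=d$. If $\sigma$ of them equal $2$, then $2\sigma\le d$ and $s_j=\min\{2j,j+\sigma,d\}$.

It remains to bound $\sigma$, which we do by the kind of dimension count that underlies [2]. Let $p,q$ attain the minimum in (1.2), with maximal degree $e$ and with $T=A^Tq(A)-p(A)$ of rank $t$. For $e<j\le d$, the subspace $q(A)\mathcal L_{j-e}$ has codimension $e$ in $\mathcal L_j$, and $A^T$ maps it into $\mathcal L_j+\operatorname{range}T$. Hence $s_j\le j+e+t$. For $j\le e$, the same bound follows from $s_j\le2j$. Taking $j=\sigma$ gives $\sigma\le\nu_0$.

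*Proof of Claim 3.* We may assume that $\omega\ge1$. The bilinear form $(T,u)\mapsto\langle Tv,u(A)v\rangle$ on $\mathcal S_j\times\mathcal P_{\omega-1}$ has its largest rank at $v=r$. Apply Lemma 2.4 along the line $v=r+\tau\delta$, where $\delta$ is any vector. This gives

$$
\langle T\delta,u(A)r\rangle+\langle Tr,u(A)\delta\rangle=0 \tag{2.5}
$$

whenever $T\in\mathcal S_j$, $Tr\perp\mathcal K_\omega$, $u\in\mathcal P_{\omega-1}$, and $u(A)r\perp\mathcal E_j$. The identity holds for all indices $1\le j,\omega\le d$.

Now let $T$ be as in (2.3). By (2.5) with $\delta=Ar$, the linear functional

$$
u\mapsto\langle TAr,u(A)r\rangle+\langle Tr,Au(A)r\rangle,\qquad u\in\mathcal P_{\omega-1},
$$

vanishes whenever $u(A)r\perp\mathcal E_j$. It therefore equals $u\mapsto\langle Sr,u(A)r\rangle$ for some $S\in\mathcal S_j$. Put $T'=S-TA\in\mathcal S_{j+1}$. Then $\langle T'r,u(A)r\rangle=\langle Tr,Au(A)r\rangle$ on $\mathcal P_{\omega-1}$, so that

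$$
T'r\perp\mathcal K_{\omega-1},\qquad\langle T'r,A^{\omega-1}r\rangle=1 .
$$

By (2.3), $\omega-1\in J_{j+1}$.

Suppose that $\omega\ge2$ and that some monic $u$ of degree $\omega-2$ has $u(A)r\perp\mathcal E_{j+1}$. Apply (2.5) to $T$ with $\delta=A^2r$. Apply it also to $T'$, with indices $j+1$ and $\omega-1$ and with $\delta=Ar$. The results are

$$
\langle TA^2r,u(A)r\rangle=-1,\qquad\langle T'Ar,u(A)r\rangle=-1 .
$$

Their sum is $\langle SAr,u(A)r\rangle=-2$. This is impossible, since $SAr\in\mathcal E_{j+1}$. Hence $\omega-2\in J_{j+1}$.

*Completion of the proof.* Call a nonnegative integer a *hole* of $J_j$ if it is smaller than $\max J_j$ and does not belong to $J_j$. The largest hole lies one below a member of $J_j$, and the second largest lies one or two below a member. By Claim 3, both belong to $J_{j+1}$ if they exist.

For $\max\{1,\sigma\}\le j<d$, Claim 2 gives $|J_{j+1}\setminus J_j|\le1$. For these $j$, therefore, $J_j$ has at most one hole, any hole belongs to $J_{j+1}$, and

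$$
\max J_j\le|J_j|\le j+\sigma. \tag{2.6}
$$

Suppose that $m\ge\nu_0+2$ and $2m\le k\le d$. Then $j=k-m\ge m>\sigma$ and $k-1\ge j+\sigma+1$. By (2.6), $k-1\notin J_j$. Claim 1 and induction on $k$ prove (ii).

For (iii), we first show that $m\le\sigma$. Otherwise $d\ge6m-3\ge6\sigma+3$, and $s_{\sigma+1}=2\sigma+1$. Lemma 2.6 then gives $\nu_0\le\sigma<m$, contrary to the hypothesis.

Now $|J_\sigma|=2\sigma$. If $J_\sigma$ has no hole, it equals $\{0,\dots,2\sigma-1\}$, and we take $j=\sigma$. If it has a hole, then $J_{\sigma+1}\supseteq\{0,\dots,2\sigma\}$, and we take $j=\sigma+1$. In both cases $\{0,\dots,j+\sigma-1\}\subseteq J_j$. Thus $k=j+m$ satisfies $2m\le k\le d$ and $k-1\in J_{k-m}$. By Claim 1, (1.1) fails at step $k$ or earlier. ∎

The first lemma is standard. Its use in Lemma 2.6 to produce operators of low rank follows an idea from the theory of locally linearly dependent operators; see [5].

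**LEMMA 2.4.** *Let $\Phi(\tau)$ be a matrix that depends polynomially on a real parameter $\tau$, and suppose that its rank is largest at $\tau=0$. Then $\Phi'(0)$ maps the null space of $\Phi(0)$ into the range of $\Phi(0)$.*

*Proof.* Let $\Phi(0)y_1,\dots,\Phi(0)y_s$ be a basis of the range, and let $\Phi(0)y=0$. For $\tau\ne0$, the vectors $\Phi(\tau)y_1,\dots,\Phi(\tau)y_s,\tau^{-1}\Phi(\tau)y$ are linearly dependent. So are their limits as $\tau\to0$. ∎

Joubert [13] studied breakdown of Lanczos methods by asking whether certain determinants vanish identically in the starting vector. The next lemma answers that question for the determinant in (2.2).

**LEMMA 2.5.** *Let $C$ be a real square matrix whose minimal polynomial $\chi$ has degree $d$, and let $1\le k<d$. Put $D(v)=\det(K^TCK)$, where $K=(v,Cv,\dots,C^{k-1}v)$. Then $D$ vanishes identically if and only if $k$ is odd and $C^T=-C$.*

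*Proof.* A skew-symmetric matrix of odd order is singular, which proves sufficiency.

Suppose that $D\equiv0$. Vectors of grade $d$ are dense, so it is enough to prove the conclusion on the invariant subspace generated by each of them. We may thus assume that $C$ is nonderogatory. Each real monic divisor $h$ of $\chi$ then gives an invariant subspace $\ker h(C)$ of dimension $\deg h$, on which $C$ has minimal polynomial $h$. We make two observations.

(a) *If $\deg h=k$, then $h(0)=0$.* Take $v$ cyclic for $\ker h(C)$. Then $D(v)$ is $\det(K^TK)$ times the determinant of the restriction of $C$.

(b) *If $\deg h=k+1$, then the restriction $C_W$ of $C$ to $W=\ker h(C)$ is nonsingular and skew-symmetric.* Let $y\in W$ be a unit cyclic vector for $C_W^T$. Choose a nonzero $v\in W$ with $\langle y,C^iv\rangle=0$ for $0\le i<k$. Then $\langle y,C^kv\rangle\ne0$. The matrix $(\langle y,C^{i+l}v\rangle)_{i,l=0}^k$ is therefore nonsingular, so $v$ is cyclic for $C_W$. The columns of $K$ form a basis of $W\cap y^\perp$, and the cofactor formula gives

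$$
0=D(v)=\det(K^TK)\,\langle y,\operatorname{adj}(C_W)y\rangle .
$$

Such $y$ are dense in the unit sphere of $W$, so the adjugate is skew-symmetric. It is nonzero because $C_W$ has nullity at most one. Its rank is thus at least two, which forces $C_W$ to be nonsingular. Then $C_W^{-1}$, and hence $C_W$, is skew-symmetric.

A real polynomial has real divisors of every even degree up to its own. If it has a real zero, it has real divisors of every degree up to its own. Suppose that $k$ is even. By (b), $\chi$ has no real divisor of the odd degree $k+1$, so it has no real zero. This contradicts (a). Thus $k$ is odd. If $k=1$, then $D(v)=\langle v,Cv\rangle$ and we are done.

Let $k\ge3$. Every real divisor of $\chi$ of degree two or four divides one of degree $k+1$. By (b), $C$ is nonsingular and skew-symmetric on the corresponding subspaces. Hence $\chi$ has no repeated quadratic factor and has at most one real zero, counted with multiplicity. Let $H$ be the sum of the invariant planes belonging to the irreducible quadratic factors. The bilinear form of $C+C^T$ vanishes on the sum of any two of these planes, so $C$ is skew-symmetric on $H$. In particular, the planes are mutually orthogonal. If $\chi$ has no real zero, the proof is finished.

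Otherwise, (a) shows that the real zero is $0$. Let $v_0$ span $\ker C$, and fix one of the planes, $\Pi$. Since $\dim H=d-1$ is even and at least $k$, we can choose a sum $U$ of $(k-1)/2$ other planes. Let $h$ be the minimal polynomial of $C$ on $U$, let $u$ be cyclic for $U$, and put $Y=(u,Cu,\dots,C^{k-2}u)$.

Every $w\in\Pi+\operatorname{span}\{v_0\}$ can be written as $h(C)w'$. For $v=u+\varepsilon w'$, a column operation replaces the last column of $K$ by $h(C)v=\varepsilon w$. Hence

$$
0=\lim_{\varepsilon\to0}\varepsilon^{-2}D(u+\varepsilon w')=\det\big((Y,w)^TC(Y,w)\big)=\det(Y^TCY)\,\langle w,Cw\rangle,
$$

where the last equality uses $Cw\in\Pi\perp U$. Since $C$ is nonsingular on $U$, we obtain $\langle w,Cw\rangle=0$. The form of $C+C^T$ thus vanishes on $H$ and on each $\Pi+\operatorname{span}\{v_0\}$, and so it vanishes everywhere. ∎

**LEMMA 2.6.** *Let $\sigma\ge0$ be an integer, and let $A$ be nonderogatory of order $n\ge6\sigma+3$. If*

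$$
\max_v\dim\big(\mathcal K_{\sigma+1}(v)+A^T\mathcal K_{\sigma+1}(v)\big)=2\sigma+1,
$$

*then $\nu(A)\le\sigma$.*

*Proof.* Let $\chi$ be the minimal polynomial of $A$. For a nonzero polynomial $u$, the matrix $u(A)$ has the same range as $\gcd(u,\chi)(A)$, and its rank is at least $n-\deg u$.

Write $T_{p,q}=A^Tq(A)-p(A)$. Let $V$ be the set of cyclic vectors that attain the maximum; its complement has measure zero. For $v\in V$, the map $(p,q)\mapsto T_{p,q}v$ on $\mathcal P_\sigma\times\mathcal P_\sigma$ has a one-dimensional null space. Let $(p_v,q_v)$ span it. Since $v$ is cyclic, $q_v\ne0$. By Lemma 2.4, $T_{p_v,q_v}\delta$ lies in the range of this map for every $\delta$. Thus $\operatorname{rank}T_{p_v,q_v}\le2\sigma+1$.

For $v,w\in V$, the matrix

$$
T_{p_v,q_v}q_w(A)-T_{p_w,q_w}q_v(A)=(p_wq_v-p_vq_w)(A)
$$

has rank at most $4\sigma+2<n-2\sigma$. The polynomial on the right has degree at most $2\sigma$, so it must be zero. Hence $p_v/q_v$ is a rational function $p_*/q_*$, in lowest terms, that does not depend on $v$. With $e=\max\{\deg p_*,\deg q_*\}$, we can write

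$$
(p_v,q_v)=(p_*u_v,\,q_*u_v),\qquad 0\ne u_v\in\mathcal P_{\sigma-e}.
$$

The polynomial $\chi$ has finitely many monic divisors. One of them, $h$, therefore equals $\gcd(u_v,\chi)$ on a set $V_h\subseteq V$ that is not contained in the zero set of any nonzero polynomial. Put $T=T_{p_*h,q_*h}$ and $t=\sigma-e-\deg h\ge0$. Consider the maps

$$
\Psi(v):\mathcal P_t\to\mathbb R^n,\qquad \Psi(v)u=Tu(A)v .
$$

For $v\in V_h$, the null space of $\Psi(v)$ is spanned by $u_v/h$, so the rank is $t$. The minors of order $t+1$ vanish on $V_h$ and hence everywhere. Thus $t$ is the largest rank.

Lemma 2.4, applied at any $v\in V_h$, now gives $\operatorname{rank}\big(T\,(u_v/h)(A)\big)\le t$. This matrix equals $T_{p_*,q_*}u_v(A)$, which has the same range as $T_{p_*,q_*}h(A)=T$. Therefore $\nu(A)\le e+\deg h+t=\sigma$. ∎

*Remark* 2.7. In Theorem 2.2(ii), genericity cannot be replaced by the absence of stagnation. Let $A=S+\varepsilon\mathbf e_1\mathbf e_n^T$, where $S$ is symmetric, tridiagonal, and unreduced, $\varepsilon\ne0$, $n\ge4$, and $\|A\|<1$. Then $\nu(A)\le3$. The vector $r=\mathbf e_1$ is cyclic, and GMRES does not stagnate because $B+B^T$ is positive definite. These two facts are all that Claim 1 uses.

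The vector $(A^T-A)Br$ is a nonzero multiple of $\mathbf e_n$. Hence $\mathbf e_n\in\mathcal E_j$ and $n-1\in J_j$ for all $j\ge2$. By Claim 1, (1.1) fails at some step whenever $2\le m\le n/2$.

Theorem 2.2 leaves the value $m=\nu_0+1$ undecided. Over the complex numbers, this value can be settled, and the skew-symmetric exception disappears. In the next theorem, all vectors, polynomials, and averaging coefficients are complex, and the transposes in (1.2) and (2.1) are conjugate transposes. The nongeneric points again form a set of measure zero, since the entries in (2.1) are polynomials in the real and imaginary parts of $r$.

**THEOREM 2.8.** *Suppose that Assumption 2.1 holds over $\mathbb C$ and that $x_0\in\mathbb C^n$ is generic. Then the GMRES residual norms decrease strictly through step $d$. If $m\ge\nu_0+1$, Algorithm AAR satisfies (1.1) for $1\le k\le d$. If $m\le\nu_0$ and $d\ge6m-3$, it violates (1.1) at the first truncated step, $k=2m$.*

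*Proof.* Restrict $A$ to $\mathcal K_d$ as before. Identity (2.5) holds for both $\delta$ and $\mathrm i\delta$. One of its terms is linear in $\delta$ and the other is conjugate-linear, so each vanishes separately.

Let $\omega\in J_j$, with $T$ as in (2.3). Suppose that a monic $u$ of degree $l<\omega$ has $u(A)r\perp\mathcal E_j$. Taking $\delta=A^{\omega-l}r$ gives $1=\langle Tr,u(A)\delta\rangle=0$. This contradiction shows that no $J_j$ has a hole.

The same argument applies with $\{p(A)B:p\in\mathcal P_{j-1}\}$ and $\mathcal L_j$ in place of $\mathcal S_j$ and $\mathcal E_j$. The resulting set has $j$ elements and no hole, so it is $\{0,\dots,j-1\}$. Hence $\deg\varphi_j=j$, and GMRES does not stagnate.

The proofs of Claims 1 and 2 and of Lemma 2.6 carry over unchanged. Thus

$$
J_j=\{0,\dots,\min\{2j,j+\sigma,d\}-1\}.
$$

If $m\ge\nu_0+1\ge\sigma+1$, then $k-1\notin J_{k-m}$ for $2m\le k\le d$, and Claim 1 gives (1.1). If $m\le\nu_0$ and $d\ge6m-3$, then $m\le\sigma$, as in the proof of Theorem 2.2(iii). Hence $2m-1\in J_m$, and Claim 1 gives failure at $k=2m$. ∎

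## 3. The usual truncation.

We return to real scalars and ask whether some structure in $A$ allows Algorithm AA itself to keep pace with GMRES. The obstacle is the factor $z$ in its residual polynomials, identified in [8]. Lemma 2.5 tells us exactly when the GMRES polynomials share this factor.

**THEOREM 3.1.** *Suppose that Assumption 2.1 holds, that $I-A$ is not skew-symmetric, that $x_0$ is generic, and that $m<d$. Then Algorithm AA satisfies (1.1) for $1\le k\le m$. It satisfies (1.1) for $k=m+1$ if and only if one of the following holds:*

(a) *$d=m+1$ and $A$ is singular;*

(b) *$d\ge m+2$, $m$ is even, and $2A-I$ is orthogonal.*

*In case (b), it violates (1.1) for $k=m+2$.*

*Remark* 3.2. A comment preceding [18, Theorem 2.2] suggests that truncated Anderson acceleration is related to truncated GMRES in the sense of (1.1). Theorem 3.1 shows that this does not hold in general. For symmetric $A$, GMRES with orthogonalization against two or more previous vectors is full GMRES. If $d\ge m+2$, however, Algorithm AA departs from full GMRES for generic $x_0$.

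*Proof of Theorem 3.1.* The assertion for $k\le m$ follows from Theorem 2.2(i). At step $m+1$, the listed polynomials are $z\varphi_0,\dots,z\varphi_m$, and they span $z\mathcal P_m$. Hence (1.1) holds at that step exactly when $\varphi_{m+1}(0)=0$.

The polynomial $\varphi_d$ is a multiple of the minimal polynomial, so $\varphi_d(0)=0$ exactly when $A$ is singular. For $k<d$, the characterization preceding (2.2) shows that $\varphi_k(0)=0$ exactly when $Au(A)r\perp\mathcal L_k$ for some nonzero $u\in\mathcal P_{k-1}$. With $C=AB^{-1}$, this condition reads

$$
\det(K_k^TB^TAK_k)=\det\big((BK_k)^TC(BK_k)\big)=0 .
$$

The matrix $C=B^{-1}-I$ has a minimal polynomial of degree $d$. Moreover,

$$
\mathcal L_k=\operatorname{span}\{A^iB^{k-i}r:0\le i<k\}=\operatorname{span}\{C^iB^kr:0\le i<k\}.
$$

By Lemma 2.5 and genericity, the determinant vanishes exactly when $k$ is odd and $C$ is skew-symmetric. The latter condition is $B^TA+A^TB=0$, which is equivalent to $(2A-I)^T(2A-I)=I$. Taking $k=m+1$ gives (a) and (b).

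Suppose that (b) holds and that (1.1) also holds at step $m+2$. Then $\varphi_{m+2}=z\psi$ with $\psi\in\operatorname{span}\{\varphi_1,\dots,\varphi_{m+1}\}$. Since $m+2$ is even, the preceding paragraph forces $d=m+2$.

The vector $v=\psi(A)r$ is therefore nonzero and satisfies $Av=0$ and $v\perp Br$. Since $A$ is normal, $A^Tv=0$. Hence $v\perp A^ir$ for every $i\ge1$, and also $v\perp r=Br+Ar$. This contradicts $0\ne v\in\mathcal K_d$. ∎

## 4. Practical considerations.

*Storage and work.* During the first $2m-1$ steps of Algorithm AAR, the averages can be recorded through their coefficients. Afterward, $2m$ pairs are listed. The least-squares problem thus has the same size as in Algorithm AA with window $2m-1$. The method uses neither products with $A^T$ nor the polynomials and low-rank term in (1.2). An upper bound on $\nu(A)$ is enough to select $m$.

*The least-squares problem.* The listed residuals may be affinely dependent. Under Assumption 2.1, all minimizers give the same iterate, but an implementation should use a solver that tolerates rank deficiency.

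*Rounding errors and nonlinear maps.* The theorems make no assertion about floating-point behavior. Caution is warranted, since short recurrences for nearly Hermitian matrices can be unstable [9], and Remark 2.7 shows that exceptional initial points exist even for contractions. Algorithm AAR is defined for nonlinear $g$, but $\bar f_k$ is then only an approximation to $g(\bar x_k)-\bar x_k$, and our results do not apply.

## 5. Concluding summary.

For real linear problems with $I-A$ nonsingular and not skew-symmetric, and for almost every initial point, the nonstagnation hypothesis of Walker and Ni holds automatically. In the same setting, the full history can be replaced by $m$ iterates and $m$ averages without changing any iterate, provided that $m\ge\nu(A)+2$. For nonderogatory matrices of order at least $6m-3$, this is impossible when $m\le\nu(A)$. The usual sliding window extends the equivalence beyond step $m$ by at most one step, and only in the two cases of Theorem 3.1.

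Over the complex numbers, $m=\nu(A)+1$ suffices, so the threshold is exact for nonderogatory matrices of order at least $6\nu(A)-3$. We have not determined whether this value always suffices under the real hypotheses of Theorem 2.2.

## REFERENCES

[1] D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. Assoc. Comput. Mach., 12 (1965), pp. 547–560.

[2] T. Barth and T. Manteuffel, *Multiple recursion conjugate gradient algorithms. Part I: Sufficient conditions*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 768–796.

[3] B. Beckermann, C. Mertens, and R. Vandebril, *On an economic Arnoldi method for BML-matrices*, SIAM J. Matrix Anal. Appl., 39 (2018).

[4] B. Beckermann and L. Reichel, *The Arnoldi process and GMRES for nearly symmetric matrices*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 102–120.

[5] M. Brešar and P. Šemrl, *On locally linearly dependent operators and derivations*, Trans. Amer. Math. Soc., 351 (1999), pp. 1257–1275.

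[6] P. N. Brown, *A theoretical comparison of the Arnoldi and GMRES algorithms*, SIAM J. Sci. Statist. Comput., 12 (1991), pp. 58–78.

[7] A. Bucci and F. Durastante, *An equivalence result for sketched Anderson acceleration and sketched GMRES*, arXiv:2607.04904, 2026.

[8] H. De Sterck, Y. He, and O. A. Krzysik, *Anderson acceleration as a Krylov method with application to asymptotic convergence analysis*, arXiv:2109.14181, 2021.

[9] M. Embree, J. A. Sifuentes, K. M. Soodhalter, D. B. Szyld, and F. Xue, *Short-term recurrence Krylov subspace methods for nearly Hermitian matrices*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 480–500.

[10] V. Faber and T. Manteuffel, *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM J. Numer. Anal., 21 (1984), pp. 352–362.

[11] J. F. Grcar, *Operator Coefficient Methods for Linear Equations*, Report SAND89-8691, Sandia National Laboratories, 1989.

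[12] C. F. Jagels and L. Reichel, *A fast minimal residual algorithm for shifted unitary matrices*, Numer. Linear Algebra Appl., 1 (1994), pp. 555–570.

[13] W. Joubert, *Lanczos methods for the solution of nonsymmetric systems of linear equations*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 926–943.

[14] G. Lerman and T. Zhang, *When windowed Anderson acceleration converges faster*, arXiv:2610.30073, 2026.

[15] F. A. Potra and H. Engler, *A characterization of the behavior of the Anderson acceleration on linear problems*, Linear Algebra Appl., 438 (2013), pp. 1002–1011.

[16] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[17] Z. Tang, T. Xu, H. He, Y. Saad, and Y. Xi, *Anderson acceleration with truncated Gram–Schmidt*, arXiv:2403.14961, 2024.

[18] H. F. Walker and P. Ni, *Anderson acceleration for fixed-point iterations*, SIAM J. Numer. Anal., 49 (2011), pp. 1715–1735.

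[19] F. Wei, C. Bao, and Y. Liu, *A class of short-term recurrence Anderson mixing methods and their applications*, in International Conference on Learning Representations, 2022.

[20] M. Ziółkowski, V. Weijo, P. Jørgensen, and J. Olsen, *An efficient algorithm for solving nonlinear equations with a minimal number of trial vectors: Applications to atomic-orbital based coupled-cluster theory*, J. Chem. Phys., 128 (2008), 204105.
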